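# An Exact Shapley–Folkman Theorem for Tame Sets and Almost Convexity of Epi-Sums with Applications to Optimization

Claude

*Autonomous unpublished manuscript*

We study when the Minkowski sum of finitely many copies of a set $A\subseteq\mathbb R^n$ is nearly convex. The main result answers this question for all semialgebraic sets and, more generally, for all sets definable in an o-minimal structure, with no closedness or boundedness assumption. Some such sum is nearly convex if and only if the relative interior points of $\operatorname{conv}A$ are convex combinations of points of $A$ with coefficients uniformly bounded away from zero. The least number of summands is the reciprocal of the best such bound, up to a factor depending only on $n$ and on the number of components of certain one-dimensional sections. For semialgebraic sets over $\mathbb Q$ the question is therefore decidable. For an arbitrary closed set whose closed convex hull contains no line, we reduce the question to the edges of that hull. The reduction multiplies the number of summands by less than $2n$, and a factor $n$ is unavoidable.

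As applications, we characterize the definable functions with an affine minorant that have an almost convex iterated epi-sum. We also characterize the separable programs with identical definable blocks and cost bounded below whose duality gap vanishes, for some finite number of blocks, at every right-hand side satisfying the convexified Slater condition.

**Keywords:** Near convexity, almost convexity, Minkowski sum, epi-sum, Shapley–Folkman theorem, o-minimal structure, duality gap.

**2020 Mathematics Subject Classification:** 52A20, 26B25, 14P10, 90C26.

## 1. Introduction

A set is nearly convex if it lies between a convex set and its closure, and a function is almost convex if its epigraph is nearly convex. Much of convex analysis and duality theory remains valid for such objects (see, for example, [4, 7, 18, 24]). Li and Mastroeni [16] showed that an almost convex function is nearly equal to its convex hull, and drew consequences for subdifferentials, level sets and error bounds. They also gave conditions under which an epi-sum of almost convex functions is almost convex or convex [16, Theorems 4.21 and 4.26]. In these results the data are almost convex from the outset. To reach truly nonconvex problems, one needs to know when addition *creates* almost convexity.

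It does so in the limit. By the Shapley–Folkman theorem [23], the averages $A(k):=\frac1k(A+\dots+A)$ of a compact set converge to its convex hull (see the survey [12]). This yields bounds on the duality gap of separable programs [1, 5], which improve under smoothness [8]. Such bounds do not tell whether the gap is ever zero.

Exact statements are known in special situations. Sums of certain Cantor-type sets are convex [19], and sums of thick sets have interior points [11, 14]. If $A$ is path-connected, each point of $\operatorname{ri}(\operatorname{conv}A)$ lies in $A(k)$ for a $k$ depending on the point [22, 13]. The closest result to ours is that of Dobbins [9], which gives $A(n)=\operatorname{conv}A$ when $A$ is the union of the edges of an $n$-dimensional polytope. Finite convexification is also the subject of a recent preprint by Meyer [17]. Its text was not available to us, so we cannot exclude some overlap, particularly with the compact case of Section 3.

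In this paper, we solve the problem for *tame* sets, that is, sets definable in an o-minimal structure. Let $\kappa(A)$ be the least $k$ for which $A(k)$ is nearly convex. Let $\omega(A)$ be the least positive integer $\tau$ such that every point of $\operatorname{ri}(\operatorname{conv}A)$ is a convex combination of points of $A$ with real coefficients not smaller than $1/\tau$. For every nonempty tame $A\subseteq\mathbb R^n$ we prove
$$\omega(A)\le\kappa(A)\le168\,n\,(N(A)+l(A))\,\omega(A).$$
Here $l(A)\le n$ is the dimension of the lineality space of $\overline{\operatorname{conv}}A$, and the finite number $N(A)$ counts components of one-dimensional sections. Thus the arithmetic requirement of equal coefficients is no obstacle, and only their size matters. This is false without tameness. Near convexity is also the right conclusion, since there are closed semialgebraic sets with $\kappa(A)=2$ for which no $A(k)$ is convex.

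The proof has two parts. The first is a reduction to edges, valid for every closed set whose closed convex hull contains no line. For it we carry over to general convex sets the connectedness argument by which Blagojević, Frick and Ziegler [6] reproved Dobbins' theorem, using a result of Larman and Rogers [15]. The second part treats hulls containing lines, where the faces no longer decide the question. There we balance summands that escape to infinity along definable curves. The fixed point argument in this step is in the spirit of [22, 13].

The paper is arranged in the following way. Section 2 collects preliminaries. Section 3 contains the reduction to edges, and Section 4 the main theorem and its corollaries. Section 5 deals with epi-sums, and Section 6 with separable optimization problems.

## 2. Preliminaries on convex analysis and tame sets

Let $\mathbb N:=\{1,2,\dots\}$. We write $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{rbd}$, $\operatorname{conv}$ and $\overline{\operatorname{conv}}$ for closure, relative interior, relative boundary, convex hull and closed convex hull. For $A\subseteq\mathbb R^n$ and $k\in\mathbb N$, we distinguish the scalar multiple $kA$ from
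$$[k]A:=\{a_1+\dots+a_k: a_i\in A\},\qquad A(k):=\tfrac1k[k]A .$$
Then $A\subseteq A(k)\subseteq\operatorname{conv}A$ and $A(k)(j)=A(kj)$. A set $A$ is nearly convex if and only if $\operatorname{ri}(\operatorname{conv}A)\subseteq A$ [4, Lemma 2.9]. Hence $A(k)$ is nearly convex if and only if it contains $\operatorname{ri}(\operatorname{conv}A)$.

For $\tau\ge1$, a *$\tau$-combination* of $A$ is a convex combination of points of $A$, not necessarily distinct, with all coefficients at least $1/\tau$. It has at most $\tau$ terms. We denote by $\nu_n$ the least power of two not smaller than $n$, so that $n\le\nu_n<2n$.

Faces of a convex set $C$ are understood as in [20, Section 18], and an *edge* is a face of dimension one. For $y\in C$, the subspace
$$V_C(y):=\{v: y\pm\epsilon v\in C\text{ for some }\epsilon>0\}$$
is parallel to the smallest face containing $y$. We call $C$ *line-free* if it contains no line. An edge of a closed line-free convex set is a closed segment or a closed half-line.

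**Lemma 2.1.** *Let $C\subseteq\mathbb R^n$ be closed, convex and line-free, and let $Z\subseteq C$ be closed. Then the following assertions hold:*

- (i) *The points of $C$ occurring in $\tau$-combinations with values in a given bounded set form a bounded set. Consequently, $Z(k)$ and the set of all $\tau$-combinations of $Z$ are closed.*
- (ii) *If $C=\overline{\operatorname{conv}}Z$, then $Z$ contains all extreme points of $C$.*

**Proof.** (i) Otherwise, take a sequence of such combinations in which the largest norm of a point tends to infinity, divide by this norm, and pass to a subsequence. We obtain recession directions $v_i$ of $C$, not all zero, with $\sum w_iv_i=0$ and $w_i\ge1/\tau$. Then $C$ contains a line, a contradiction. Closedness follows by compactness.

(ii) Let $p$ be the unique minimizer over $C$ of a linear function $\ell$. The sets $\{y\in C:\ell(y)\le\ell(p)+\epsilon\}$ are compact, meet $Z$, and shrink to $\{p\}$ as $\epsilon\downarrow0$. Hence $p\in Z$. Such points are dense among the extreme points [20, Theorem 18.6]. $\square$

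We need only the following weak form of the Shapley–Folkman theorem.

**Lemma 2.2.** *Let $S\subseteq\mathbb R^n$, $K:=\operatorname{conv}S$, $k\in\mathbb N$ and $z\in kK$. Then $u-z\in n(K-K)$ for some $u\in[k]S$.*

**Proof.** Write $z=\sum_{i=0}^n\lambda_ia_i$ with $a_i\in S$, $\lambda_i\ge0$ and $\sum\lambda_i=k$. The fractional parts of the $\lambda_i$ add up to an integer $r\le n$. Take $u:=\sum\lfloor\lambda_i\rfloor a_i+ra_0$. $\square$

**Lemma 2.3.** [15] *Any two distinct exposed points of a compact convex set $Q\subseteq\mathbb R^n$ are joined by a path in its one-skeleton $\{y\in Q:\dim V_Q(y)\le1\}$.*

Fix an o-minimal structure on the real field. A set or a map is *tame* if it is definable, with parameters, in this structure. The reader may think of semialgebraic sets. Sets described by first-order formulas in tame data are tame. This applies to closures, relative interiors, sums and, by Carathéodory's theorem, convex hulls.

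**Lemma 2.4.** [10, Chapters 3, 4 and 6] *The following assertions hold:*

- (i) *A tame family of nonempty sets has a tame selection.*
- (ii) *A tame function of $t>0$ is continuous and monotone for large $t$.*
- (iii) *The members of a tame family have a uniformly bounded number of connected components.*
- (iv) *A tame set with empty interior is nowhere dense.*

## 3. Basic results on averages of sets and the reduction to edges

No tameness is assumed in this section. We begin with the two indices to be compared.

**Definition 3.1.** Let $A\subseteq\mathbb R^n$ be nonempty.

(a) $\kappa(A)$ is the least $k\in\mathbb N$ such that $A(k)$ is nearly convex.

(b) $\omega(A)$ is the least $\tau\in\mathbb N$ such that each point of $\operatorname{ri}(\operatorname{conv}A)$ is a $\tau$-combination of $A$.

If there is no such integer, the index is $+\infty$.

**Proposition 3.2.** *We have $\omega(A)\le\kappa(A)$, and $A(k)$ is nearly convex for every integer $k\ge\kappa(A)$.*

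**Proof.** The points of $A(k)$ are $k$-combinations, which gives the inequality. Let $A(k)$ be nearly convex and $x\in\operatorname{ri}(\operatorname{conv}A)$. Write $kx=a_1+\dots+a_k$ with $a_i\in A$, and set $y:=x+(x-a_1)/k$. If $k=1$, then $y=x$. If $k\ge2$, then $y=\frac1kx+\frac{k-1}{k}a$, where $a$ is the average of $a_2,\dots,a_k$. In both cases $y\in\operatorname{ri}(\operatorname{conv}A)$, so $(k+1)x=a_1+ky\in[k+1]A$. $\square$

For polytopes, the next theorem is due to Dobbins [9], who obtained it with $\nu=\dim C$.

**Theorem 3.3.** *Let $C$ be a nonempty closed line-free convex set, and let the closed set $Z\subseteq C$ contain all extreme points and edges of $C$. If $\nu\ge\dim C$ is a power of two, then $Z(\nu)=C$.*

**Proof.** We show that $Z(d)$ contains every face of dimension at most $d$, for $d=1,2,4,\dots$. This is the hypothesis for $d=1$. Assume it for $d$, and let $x$ belong to a face $F$ with $\dim F\le2d$. After a translation, $x=0$.

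The set $Q:=F\cap(-F)$ is closed, convex, symmetric and line-free, hence compact. Its one-skeleton contains a connected set $\Gamma$ which contains two opposite points $\pm y_0$. This is trivial if $Q=\{0\}$, and otherwise follows from Lemma 2.3 with $y_0$ an exposed point.

Let $y\in\Gamma$. Since $V_Q(y)=V_F(y)\cap V_F(-y)$ has dimension at most one,
$$\dim V_F(y)+\dim V_F(-y)\le2d+1 .$$
So $y$ or $-y$ lies in a face of $C$ of dimension at most $d$. Therefore $\Gamma$ is covered by $Z(d)$ and $-Z(d)$, which are closed by Lemma 2.1 (i). It meets both sets because $\pm y_0\in\Gamma$. By connectedness, there is $y$ with $y\in Z(d)$ and $-y\in Z(d)$. Thus $0\in Z(2d)$. $\square$

**Theorem 3.4.** *Let $A\subseteq\mathbb R^n$ be nonempty and closed, with $C:=\overline{\operatorname{conv}}A$ line-free. Let $e(A)$ be the least $q\in\mathbb N$ such that $(A\cap E)(q)=E$ for every edge $E$ of $C$, and $e(A):=+\infty$ if there is no such $q$. Then*
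$$e(A)\le\kappa(A)\le\nu_n\,e(A),$$
*and $A(k)=C$ for every integer $k\ge\kappa(A)$.*

**Proof.** Since $A(k)$ is closed, it is nearly convex if and only if it equals $C$. The last assertion thus follows from Proposition 3.2. For every face $E$ we have $A(k)\cap E=(A\cap E)(k)$, whence $e(A)\le\kappa(A)$. If $q:=e(A)$ is finite, then the closed set $A(q)$ contains all edges and, by Lemma 2.1 (ii), all extreme points of $C$. Theorem 3.3 gives $A(\nu_nq)=C$. $\square$

The following example shows that $\nu_n$ cannot be replaced by a number smaller than $n$. In particular, it is optimal when $n$ is a power of two.

**Example 3.5.** Let $q\in\mathbb N$, $\epsilon:=1/(q+1)$ and $B:=[0,\epsilon]\cup[1-\epsilon,1]$. The intervals $[j(1-\epsilon),\,j+(q-j)\epsilon]$, $0\le j\le q$, cover $[0,q]$, so $B(q)=[0,1]$. Let $A$ consist of the points on the edges of $[0,1]^n$ whose coordinates all lie in $B$. Then $e(A)\le q$.

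Choose $(q-1)\epsilon<s<q\epsilon$. If $(s,\dots,s)\in[k]A$, then each summand has at most one nonzero coordinate, and this coordinate is at most $\epsilon$. So each coordinate requires at least $q$ summands, and $\kappa(A)\ge nq\ge n\,e(A)$.

We now consider a single edge. Let $E$ be a closed segment or half-line, and let $B\subseteq E$ be closed and contain $\operatorname{rbd}E$. A *gap* is a component $G$ of $E\setminus B$. Its *ratio* is its length divided by its distance from $\operatorname{rbd}E$. The ratio is $+\infty$ if $G$ is unbounded or this distance is zero.

**Lemma 3.6.** *For $E$ and $B$ as above, the following assertions hold:*

- (i) *If each point of $E$ is a $\tau$-combination of $B$, then each gap has ratio at most $\tau-1$.*
- (ii) *If $B$ has at most $N$ components and each gap has ratio at most $\gamma\in[0,+\infty)$, then $B(2N\lfloor1+\gamma\rfloor)=E$.*

**Proof.** We may assume that $E=[0,1]$ or $E=[0,+\infty)$.

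(i) Let $(t,t')$ be a gap and suppose that $t'>\tau t$. Choose $t<x<t'/\tau$. The points in a $\tau$-combination of $B$ with value $x$ are at most $\tau x<t'$, hence at most $t$. This gives $x\le t$, a contradiction. So $t'-t\le(\tau-1)t$. For a segment, the other endpoint is treated by reflection.

(ii) Let $p:=N\lfloor1+\gamma\rfloor$ and $s\in E$. If $s\notin B$, then $s$ lies in a gap $(t,t')$ with $t\in B$ and $t'\le(1+\gamma)t$. Subtract $\lfloor s/t\rfloor\le\lfloor1+\gamma\rfloor$ copies of $t$ from $s$. The remainder lies in $[0,t)$, so it belongs to $B$ or to a gap further to the left. There are at most $N-1$ gaps. Repeating the step, we write $s$ as a sum of at most $p$ points of $B$. Since $0\in B$, we get $E\subseteq[p]B$.

This settles the case of a half-line. If $E=[0,1]$, adding $p$ summands equal to $0$ or $1$ gives $[0,p]\subseteq[2p]B$. By reflection, also $[p,2p]\subseteq[2p]B$. $\square$

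For a general set, we first factor out the lines in its closed convex hull.

**Definition 3.7.** Let $A\subseteq\mathbb R^n$ be nonempty, let $L$ be the lineality space of $C:=\overline{\operatorname{conv}}A$, and let $\pi$ be the orthogonal projection onto $L^\perp$. Set
$$l(A):=\dim L,\qquad A_0:=\operatorname{cl}\pi(A),\qquad C_0:=C\cap L^\perp .$$
Then $C=C_0+L$, and $C_0=\overline{\operatorname{conv}}A_0$ is line-free. As $E$ ranges over the edges of $C_0$, let $N(A)$ be the supremum of the numbers of components of $A_0\cap E$, and let $\gamma(A)$ be the supremum of the ratios of their gaps. We put $N(A):=1$ if there is no edge and $\gamma(A):=0$ if there is no gap.

Each $A_0\cap E$ is the intersection of $A_0$ with a line. Hence $N(A)$ is finite for tame $A$, by Lemma 2.4 (iii). For the same reason, $N$ is bounded on every tame family of sets.

**Proposition 3.8.** *We have $1+\gamma(A)\le\omega(A)$. If $N(A)$ and $\gamma(A)$ are finite, then $\pi(A(k))$ is dense in $C_0$ for every $k\ge2\nu_nN(A)\lfloor1+\gamma(A)\rfloor$.*

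**Proof.** Let $\tau:=\omega(A)$ be finite. Since $\operatorname{ri}C_0\subseteq\operatorname{ri}C$, applying $\pi$ shows that each point of $\operatorname{ri}C_0$ is a $\tau$-combination of $A_0$. By Lemma 2.1 (i), so is each point of $C_0$. A combination with value in an edge uses only points of that edge, so Lemma 3.6 (i) gives the inequality.

For the stated $k$, Lemma 3.6 (ii) and Theorem 3.4 give $A_0(k)=C_0$. Finally, $\pi(A(k))$ is dense in $A_0(k)$. $\square$

## 4. Near convexity of sums of tame sets

In this section, we prove the main theorem. The first lemma passes from density to near convexity.

**Lemma 4.1.** *If a tame set $X$ is a dense subset of a closed convex set $C$, then $\operatorname{ri}C\subseteq X(2)$.*

**Proof.** We work in the affine hull of $C$. Let $x\in\operatorname{ri}C$ and let $W\subseteq C$ be an open ball with center $x$. By Lemma 2.4 (iv), $X$ contains an open dense subset $U$ of $W$. The set $2x-U$ is also open and dense in $W$, so it meets $U$. Thus $x\in X(2)$. $\square$

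The next lemma is the central step. It recovers the directions that were factored out in Definition 3.7.

**Lemma 4.2.** *Let $A\subseteq\mathbb R^n$ be nonempty and tame, with $\tau:=\omega(A)<+\infty$ and $l:=l(A)\ge1$. If $k\ge42\,n\,l\,\tau$ and $\pi(A(k))$ is dense in $C_0$, then $A(2k)$ is dense in $C$.*

**Proof.** It suffices to approximate a point $x\in\operatorname{ri}C$. After a translation, $x=0$, so that $L\subseteq\operatorname{ri}C$. Let $P$ be the orthogonal projection onto $L$, let $\mathbb B$ be the closed unit ball of $L$, and let $e_1,\dots,e_l$ be an orthonormal basis of $L$. Fix $\epsilon>0$.

*Step 1: curves at infinity.* Each point $\pm te_j$, $t>0$, is a $\tau$-combination of $A$. By Lemma 2.4 (i) and (ii), these combinations can be chosen so that, for large $t$, their number of terms is constant and their points are continuous tame functions of $t$. Let $\mathcal G$ be the finite family of curves in $A$ obtained in this way from the $2l$ rays.

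Since $\pi(\pm te_j)=0$, Lemma 2.1 (i), applied to $C_0$, shows that $\pi\circ a$ is bounded for each $a\in\mathcal G$. By Lemma 2.4 (ii), it has a limit at infinity. Hence there are $t_0,R>0$ such that all curves of $\mathcal G$ are continuous on $[t_0,+\infty)$ and
$$\|\pi a(t)\|\le R,\qquad\|\pi a(t)-\pi a(t_0)\|\le\epsilon\qquad(a\in\mathcal G,\ t\ge t_0).\tag{1}$$
By the density assumption and compactness, there is a finite set $Y\subseteq[k]A$ such that
$$\text{each point of }kC_0\text{ of norm at most }2nR\text{ lies within }\epsilon\text{ of }\pi(Y).\tag{2}$$

*Step 2: a large balanced piece of $A$.* For $T>t_0$, define the compact sets
$$S:=\{a(t):a\in\mathcal G,\ t_0\le t\le T\},\qquad K:=\operatorname{conv}S,$$
$$D:=\{Pa(t)-Pa(t_0):a\in\mathcal G,\ t_0\le t\le T\}.$$
The set $K$ contains $\pm te_j$ for $t_0\le t\le T$, and in particular $0$. Each $b\in S$ occurs in the chosen combination for one of these points. Averaging with the opposite point gives $0=wb+(1-w)y$ with $y\in K$ and $w\ge1/(2\tau)$. Therefore
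$$-K\subseteq2\tau K.\tag{3}$$

Let $r:=\max_{a\in\mathcal G}\|Pa(t_0)\|$. Then $(T/\sqrt l)\,\mathbb B\subseteq P(K)\subseteq\operatorname{conv}D+r\mathbb B$. Comparing support functions, we see that $\operatorname{conv}D\supseteq(T/\sqrt l-r)\mathbb B$ for large $T$. Neither $r$ nor $Y$ depends on $T$. So we can fix $T$ such that $\operatorname{conv}D$ contains $(r+1)\mathbb B$ and $P(Y)$.

Choose a basis $d_1,\dots,d_l\in D$ of $L$ with the largest absolute determinant, and set $\Pi:=\{\sum s_jd_j:|s_j|\le1\}$. By Cramer's rule, $D\subseteq\Pi$. It follows that
$$P(K)\subseteq2\Pi,\qquad P(Y)\subseteq\Pi.\tag{4}$$

*Step 3: moving the summands one at a time.* For each $j$, a piece of a curve of $\mathcal G$ starting at $t_0$ gives a path $\xi_j:[0,1]\to S$ with $P(\xi_j(1)-\xi_j(0))=d_j$. Let $p:=7n$. For $s\in[-p,p]$, write $s+p=i+\theta$ with $i\in\{0,\dots,2p-1\}$ and $\theta\in[0,1]$, and set
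$$\Phi_j(s):=i\,\xi_j(1)+\xi_j(\theta)+(2p-1-i)\,\xi_j(0)\in[2p]S .$$
This map is well defined and continuous. Moreover,
$$\Phi_j(s)-\Phi_j(0)=(s-\theta)\big(\xi_j(1)-\xi_j(0)\big)+\xi_j(\theta)-\xi_j(0).$$
From $D\subseteq\Pi$ and (1) we obtain
$$P\big(\Phi_j(s)-\Phi_j(0)\big)\in sd_j+2\Pi,\qquad\big\|\pi\big(\Phi_j(s)-\Phi_j(0)\big)\big\|\le(p+1)\epsilon.\tag{5}$$

*Step 4: centering.* The point $c:=\sum_j\Phi_j(0)$ lies in $2lpK$. Since $k\ge(4\tau+2)lp$ and $0\in K$, (3) gives $-c\in(k-2lp)K$. By Lemma 2.2, there is $u\in[k-2lp]S$ with
$$h:=u+c\in n(K-K).$$
By (4), $Ph\in4n\Pi$. By (1), $\|\pi h\|\le2nR$. By (3) and $0\in C_0$,
$$-\pi h\in n(1+2\tau)\pi(K)\subseteq kC_0 .$$
So (2) provides $v\in Y$ with $\|\pi(h+v)\|\le\epsilon$.

*Step 5: the fixed point.* For $z=\sum s_jd_j\in p\Pi$, define
$$\Psi(z):=v+u+\sum_{j=1}^l\Phi_j(s_j)=v+h+\sum_{j=1}^l\big(\Phi_j(s_j)-\Phi_j(0)\big).$$
Then $\Psi$ is continuous and takes values in $[2k]A$. By (4), (5) and Step 4,
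$$z-P\Psi(z)\in(1+4n+2l)\Pi\subseteq p\Pi .$$
Brouwer's theorem, applied to $z\mapsto z-P\Psi(z)$, yields $z$ with $P\Psi(z)=0$. For this $z$,
$$\|\Psi(z)\|=\|\pi\Psi(z)\|\le\big(1+l(p+1)\big)\epsilon .$$
Since $\epsilon$ was arbitrary, $0\in\operatorname{cl}[2k]A$. $\square$

We can now state the main result.

**Theorem 4.3.** *Let $A\subseteq\mathbb R^n$ be nonempty and tame. The following conditions are equivalent:*

- (i) *$[k]A$ is nearly convex for some $k$.*
- (ii) *$[k]A$ is nearly convex for all sufficiently large $k$.*
- (iii) *There is $\delta>0$ such that each point of $\operatorname{ri}(\operatorname{conv}A)$ is a convex combination of points of $A$ with all coefficients at least $\delta$.*

*More precisely,*
$$\omega(A)\le\kappa(A)\le168\,n\,\big(N(A)+l(A)\big)\,\omega(A).\tag{6}$$
*If $\overline{\operatorname{conv}}A$ is line-free, then these conditions are also equivalent to $\gamma(A)<+\infty$, and*
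$$1+\gamma(A)\le\kappa(A)\le8\,n\,N(A)\,\big(1+\gamma(A)\big).\tag{7}$$

**Proof.** Propositions 3.2 and 3.8 give (i) $\iff$ (ii) and both lower bounds. Condition (iii) means that $\omega(A)<+\infty$. As $N(A)$ is finite, it remains to prove the upper bounds.

Let $\omega(A)$ be finite and $k:=42\,n\,(N(A)+l(A))\,\omega(A)$. By Proposition 3.8, $\pi(A(k))$ is dense in $C_0$. Hence $A(2k)$ is dense in $C$: this is immediate if $l(A)=0$, and follows from Lemma 4.2 otherwise. By Lemma 4.1, $A(4k)$ is nearly convex, which proves (6).

If $l(A)=0$ and $\gamma(A)$ is finite, take $k:=2\nu_nN(A)\lfloor1+\gamma(A)\rfloor$. Then $A(k)$ is dense in $C$ by Proposition 3.8, and $A(2k)$ is nearly convex by Lemma 4.1. This proves (7). $\square$

Since (6) is uniform on tame families, it also settles the question of exact convexity.

**Corollary 4.4.** *Let $A$ be nonempty and tame. Then $[k]A$ is convex for some $k$ if and only if, for some $\tau\in\mathbb N$, each point of $\operatorname{conv}A$ is a $\tau$-combination of $A$.*

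**Proof.** Necessity is clear. For $x\in K:=\operatorname{conv}A$, let
$$F_x:=\{y\in K:x+\epsilon(x-y)\in K\text{ for some }\epsilon>0\}$$
be the smallest face of $K$ containing $x$. Then $x\in\operatorname{ri}F_x$, $F_x=\operatorname{conv}(A\cap F_x)$ and $\omega(A\cap F_x)\le\tau$. The sets $A\cap F_x$ form a tame family, so $N(A\cap F_x)$ is bounded. By (6) and Proposition 3.2, there is one $k$ such that $x\in(A\cap F_x)(k)\subseteq A(k)$ for all $x\in K$. $\square$

Summands of finitely many different types are covered as well.

**Corollary 4.5.** *Let $A_1,\dots,A_r\subseteq\mathbb R^n$ be nonempty and tame. The sums $[k_1]A_1+\dots+[k_r]A_r$ are nearly convex whenever all $k_j$ are sufficiently large if and only if $\omega(A_1+\dots+A_r)<+\infty$.*

**Proof.** Theorem 4.3 covers equal multiplicities. So it suffices to show that if $X:=\sum[k_j]A_j$ is nearly convex and $k_1>n$, then $X+A_1$ is nearly convex.

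Let $K_j:=\operatorname{conv}A_j$. A point of $\operatorname{ri}\operatorname{conv}(X+A_1)$ has the form $x=(k_1+1)x_1+\sum_{j>1}k_jx_j$ with $x_j\in\operatorname{ri}K_j$. As in [21], take a point $a\in A_1$ with coefficient at least $1/(n+1)$ in a Carathéodory representation of $x_1$. Then $x_1+(x_1-a)/n\in K_1$, and so $x_1+(x_1-a)/k_1\in\operatorname{ri}K_1$. Thus $x-a\in\operatorname{ri}(\operatorname{conv}X)\subseteq X$. $\square$

Condition (i) of Theorem 4.3 quantifies over the integers. The next lemma, a variant of the quantitative Steinitz theorem [2], turns (iii) into a first-order condition.

**Lemma 4.6.** *Each $\tau$-combination of $A\subseteq\mathbb R^n$ is a $2(n+1)\tau$-combination of $A$ with at most $2n+2$ terms.*

**Proof.** Write $(x,1)=\sum w_i\hat a_i$, where $\hat a_i:=(a_i,1)$ and $w_i\ge1/\tau$. Number the vectors so that $\hat a_1,\dots,\hat a_d$ is a basis of their span with the largest absolute determinant. Then $d\le n+1$, and all $\hat a_i$ have coordinates in $[-1,1]$ in this basis.

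By Carathéodory's theorem for cones, $\sum_{i>d}w_i\hat a_i$ is a positive combination of at most $d$ of the $\hat a_i$, $i>d$. Expand in the basis those of its terms whose coefficient is smaller than $1/(2(n+1)\tau)$. This changes each of $w_1,\dots,w_d$ by at most $1/(2\tau)$. The last coordinate shows that the resulting coefficients add up to one. $\square$

**Corollary 4.7.** *There is an algorithm which, given a nonempty semialgebraic set $A\subseteq\mathbb R^n$ described with rational coefficients, computes $\kappa(A)\in\mathbb N\cup\{+\infty\}$. In particular, it is decidable whether $[k]A=\mathbb R^n$ for some $k$.*

**Proof.** By Lemma 4.6, condition (iii) is unchanged if at most $2n+2$ terms are allowed. It is then a first-order sentence about the real field, which Tarski's algorithm decides [3]. If it is true, test the inclusion $\operatorname{ri}(\operatorname{conv}A)\subseteq A(k)$ for $k=1,2,\dots$. By Theorem 4.3, one of these tests succeeds. Finally, some $[k]A$ equals $\mathbb R^n$ if and only if $\operatorname{conv}A=\mathbb R^n$ and $\kappa(A)<+\infty$. $\square$

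The following examples explain the form of Theorem 4.3.

**Example 4.8.** (a) *Tameness cannot be dropped.* Let $A:=\{2^{-j},\,1-2^{-j}:j\ge0\}$. Each $x\in(0,\frac12]$ is a $4$-combination of $0$ and a point $2^{-j}\in[2x,4x)$. By symmetry, $\omega(A)\le4$. But every $A(k)$ is countable, so $\kappa(A)=+\infty$.

(b) *Near convexity cannot be replaced by convexity.* Let $A\subseteq\mathbb R^2$ be the epigraph of $s\mapsto s^2(s-1)^2/(1+s^6)$, a closed semialgebraic set. If $t>0$, then $(s\pm R,t)\in A$ for large $R$. So $A(2)$ contains the open upper half-plane, and $\kappa(A)=2$. However, $A(k)$ meets the horizontal axis in exactly $k+1$ points and is never convex.

(c) *In the presence of lines, the faces do not decide.* Let
$$A:=\{(t,t^2):t\ge0\}\cup\{(-t,-t^3):t\ge0\}.$$
No nonzero linear function is bounded above on $A$, so $\operatorname{conv}A=\mathbb R^2$. Suppose that $(0,y)\in[k]A$, and let $\sigma$ be the sum of the positive first coordinates of the summands. Then $y\le\sigma^2-\sigma^3/k^2\le k^4$. Hence $\kappa(A)=+\infty$, although $A$ is path-connected and $\gamma(A)=0$.

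## 5. Almost convexity of epi-sums

Throughout this section, $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper and has an affine minorant. We set $\varphi:=\overline{\operatorname{conv}}f$ and $\Omega:=\operatorname{ri}(\operatorname{conv}\operatorname{dom}f)$, and consider the iterated epi-sum
$$f^{\square k}(x):=\inf\{f(x_1)+\dots+f(x_k):x_1+\dots+x_k=x\}.$$

**Lemma 5.1.** *The following conditions are equivalent:*

- (i) *$f^{\square k}$ is almost convex.*
- (ii) *$k\ge\kappa(\operatorname{epi}f)$.*
- (iii) *$f^{\square k}(kx)=k\varphi(x)$ for each $x\in\Omega$.*

**Proof.** Let $A:=\operatorname{epi}f$, $C:=\operatorname{epi}\varphi$ and $f_k(x):=f^{\square k}(kx)/k$. By [20, Lemma 7.3],
$$\operatorname{ri}C=\{(x,r):x\in\Omega,\ r>\varphi(x)\}.\tag{8}$$
Moreover, $\{(x,r):r>f_k(x)\}\subseteq A(k)\subseteq\operatorname{epi}f_k\subseteq C$. So (iii) implies $\operatorname{ri}C\subseteq A(k)$, which is (ii) by Proposition 3.2. This implies $\operatorname{ri}C\subseteq\operatorname{epi}f_k$, which is equivalent to (i). The last inclusion gives $f_k\le\varphi$ on $\Omega$, and hence (iii). $\square$

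**Theorem 5.2.** *Let $f$ be tame. Then $f^{\square k}$ is almost convex for some $k$ if and only if there is $\tau\in\mathbb N$ such that*
$$\varphi(x)=\inf\Big\{\sum w_if(x_i):\ \sum w_ix_i=x,\ \sum w_i=1,\ w_i\ge\tfrac1\tau\Big\}\quad\text{for each }x\in\Omega.\tag{9}$$
*For the least such $\tau$, the function $f^{\square k}$ is not almost convex if $k<\tau$. It is almost convex if $k\ge168(m+1)\big(N(\operatorname{epi}f)+l(\operatorname{epi}f)\big)\tau$.*

**Proof.** By (8), condition (9) says that each point of $\operatorname{ri}(\operatorname{epi}\varphi)$ is a $\tau$-combination of $\operatorname{epi}f$. Apply Theorem 4.3 and Lemma 5.1. $\square$

The bound of Aubin and Ekeland [1] measures nonconvexity by the supremum of $f-\varphi$ over the whole domain. For identical summands, Theorem 3.3 allows us to use the edges alone. Tameness is not needed here.

**Theorem 5.3.** *Let $f$ be lower semi-continuous and $\operatorname{epi}\varphi$ be line-free. Let $\rho(f)$ be the supremum of $f(x)-\varphi(x)$ over all $x$ such that $(x,\varphi(x))$ lies in a face of $\operatorname{epi}\varphi$ of dimension at most one. Then*
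$$0\le f^{\square k}(kx)-k\varphi(x)\le\nu_m\,\rho(f)\qquad(x\in\operatorname{dom}\varphi,\ k\ge\nu_m).$$

**Proof.** The first inequality is clear. Assume that $\rho(f)$ is finite. The set $Z:=\{(x,r)\in\operatorname{epi}\varphi:f(x)\le r+\rho(f)\}$ is closed. It contains all faces of dimension at most one, because a face containing $(x,r)$ also contains $(x,\varphi(x))$.

The point $p:=(x,\varphi(x))$ lies in a face $F$ with $\dim F\le m$. Theorem 3.3, applied to $F$ and $Z\cap F$, gives $p\in Z(\nu_m)$. This is the assertion for $k=\nu_m$.

Suppose that the assertion holds for some $k\ge\nu_m$. By [20, Theorem 18.5] and Carathéodory's theorem, $p$ is the sum of a recession direction of $F$ and a convex combination of at most $m+1$ extreme points of $F$. One of them, say $(x_1,r_1)$, has coefficient at least $1/(m+1)\ge1/(k+1)$. Hence
$$(k+1)p=(x_1,r_1)+k(x',r')\quad\text{with }(x',r')\in F.$$
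By Lemma 2.1 (ii), $f(x_1)\le r_1$. Therefore
$$f^{\square(k+1)}((k+1)x)\le r_1+k\varphi(x')+\nu_m\rho(f)\le(k+1)\varphi(x)+\nu_m\rho(f).\qquad\square$$

**Corollary 5.4.** *Let $f:\mathbb R^m\to\mathbb R$ be real analytic with $\liminf_{\|x\|\to\infty}f(x)/\|x\|>0$. If $\operatorname{epi}\varphi$ has a nonvertical edge, then no $f^{\square k}$ is almost convex. Otherwise, $f^{\square k}$ is convex for every $k\ge\nu_m$.*

**Proof.** By the growth condition, $\operatorname{epi}\varphi$ is line-free. Let $E$ be a nonvertical edge. The set $E\cap\operatorname{epi}f$ lies in the graph of $f$. If it were uncountable, analyticity would put the whole line through $E$ in that graph, which is impossible. So it is countable, and Theorem 3.4 gives $\kappa(\operatorname{epi}f)=+\infty$.

If all edges are vertical, then $\rho(f)=0$ by Lemma 2.1 (ii), and Theorem 5.3 applies. $\square$

## 6. Some applications to separable optimization problems

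Let $S\subseteq\mathbb R^d$ be nonempty, let $f_0:S\to\mathbb R$ be bounded below, and let $g:S\to\mathbb R^m$. For $b\in\mathbb R^m$, consider the problem with $k$ identical blocks
$$(\mathrm{SP}_k)\qquad v_k(b):=\inf\Big\{\frac1k\sum_{i=1}^kf_0(x_i):\ x_i\in S,\ \frac1k\sum_{i=1}^kg(x_i)\le b\Big\}.$$
The value of its Lagrangian dual does not depend on $k$ and equals
$$\psi(b):=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in S}\{f_0(x)+\langle\lambda,g(x)-b\rangle\}.$$
The convexified problem satisfies the Slater condition exactly when $b$ belongs to $\Omega:=\operatorname{conv}g(S)+\operatorname{int}\mathbb R^m_+$.

**Theorem 6.1.** *Let $S$, $f_0$ and $g$ be tame. The following conditions are equivalent:*

- (i) *For some $k$, we have $v_k=\psi$ on $\Omega$.*
- (ii) *For all sufficiently large $k$, the function $v_k$ is almost convex, $v_k=\psi$ on $\Omega$, and the dual value is attained for each $b\in\Omega$.*
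- (iii) *There is $\tau\in\mathbb N$ such that, for each $b\in\Omega$,*
$$\psi(b)=\inf\Big\{\sum w_if_0(x_i):\ x_i\in S,\ \sum w_ig(x_i)\le b,\ \sum w_i=1,\ w_i\ge\tfrac1\tau\Big\}.$$

*If the components of $g$ are bounded below, these conditions are also equivalent to $\gamma(\operatorname{epi}v_1)<+\infty$. For semialgebraic data with rational coefficients, they are decidable and the least $k$ in* (i) *is computable.*

**Proof.** The function $v_1$ is tame, proper and bounded below. We have $kv_k(b)=v_1^{\square k}(kb)$ and $\Omega=\operatorname{ri}(\operatorname{conv}\operatorname{dom}v_1)$. The conjugate satisfies $v_1^*(-\lambda)=-\inf_S(f_0+\langle\lambda,g\rangle)$ for $\lambda\in\mathbb R^m_+$, and $v_1^*(-\lambda)=+\infty$ otherwise. Hence $\psi=\overline{\operatorname{conv}}\,v_1$. The dual value is attained on $\Omega$ because $\psi$ has subgradients there.

Condition (iii) is (9) for $v_1$, so the equivalences follow from Lemma 5.1 and Theorem 5.2. If the components of $g$ are bounded below, then $\operatorname{epi}\psi$ lies in a translate of $\mathbb R^{m+1}_+$, and (7) applies. The last assertion follows from Corollary 4.7. $\square$

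If $S$ is compact and $f_0,g$ are continuous, then $v_1$ satisfies the assumptions of Theorem 5.3, whether or not the data are tame. The duality gap of $(\mathrm{SP}_k)$ is then at most $\nu_m\rho(v_1)/k$ for all $k\ge\nu_m$ and $b\in\operatorname{dom}\psi$.

We close with an illustration of Theorem 6.1.

**Example 6.2.** Consider production units with a forbidden operating zone. Let $S:=[0,\alpha]\cup[\beta,1]$ with $0\le\alpha<\beta\le1$, and let $f_0(x):=-x$ and $g(x):=x$. The two unbounded edges of $\operatorname{epi}\psi$ lie in $\operatorname{epi}v_1$. The remaining edge joins $(0,0)$ to $(1,-1)$ and has one gap, so
$$\gamma(\operatorname{epi}v_1)=\frac{\beta-\alpha}{\min\{\alpha,1-\beta\}}.$$
Thus finitely many units remove the duality gap for all $b>0$ if and only if $\alpha>0$ and $\beta<1$. By (7), the number of units required is $1+\gamma(\operatorname{epi}v_1)$ up to an absolute constant factor.
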